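\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\Ai}{A_{\mathrm{i}}}
\newcommand{\Bi}{B_{\mathrm{i}}}
\newcommand{\zb}{\overline{\zeta}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Qb}{\overline{Q}}

\title{A short proof of data-driven invariance for polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Luppi, Bisoffi, De Persis and Tesi on continuous-time, input-affine polynomial systems with known monomials and unknown coefficients.
Given input, state and state-derivative samples with a known bound on the disturbance, the theorem states that two matrix inequalities make a polynomial sublevel set invariant for the disturbance-free closed loop.
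We prove it by evaluating each inequality on one explicit vector and integrating the resulting scalar inequality.
The proof uses no matrix ellipsoid, Young's inequality, Petersen's lemma or Schur complement, and it does without two strict positivity assumptions of the original statement.
Since both vectors are polynomial in the state, it also turns a data-based sum-of-squares certificate into a model-based one.
\end{abstract}

\section{Introduction}

A standard way to keep a control system safe is to confine its state to an invariant subset of the region where it may operate \cite{blanchini}.
With a model, invariance can be certified by a scalar inequality on a barrier function \cite{prajna}.
For polynomial systems known only through noisy data, Luppi, Bisoffi, De Persis and Tesi \cite[Th.~1]{luppi} replace this inequality with two matrix inequalities: a constant one, $M\preceq0$, built from the samples, and a state-dependent one, $H(x)\preceq0$, which contains the controller and the barrier function.
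Their theorem is the subject of this note.\footnote{Statements and numbering refer to the preprint \cite{luppi} of December 2021. The journal version \cite{luppiEJC} addresses robust invariance. We have consulted only its abstract and make no claim about its proofs.}

The proof in \cite{luppi} bounds the worst case over a set of models.
It takes from \cite{tradeoffs} that $M\preceq0$ places all models consistent with the data in a matrix ellipsoid, a fact that rests on a Schur complement and the S-procedure.
It then parametrizes the ellipsoid by matrix contractions, symmetrizes the barrier inequality, eliminates the contraction by Young's inequality, and reaches $H(x)\preceq0$ by another Schur complement.
Invariance is finally deduced from a strict decrease condition on the boundary of the set.

The closest related arguments also pass through an ellipsoid of models.
Petersen's lemma, as used in \cite{petersen}, can take the place of Young's inequality, but the inclusion, the parametrization and the Schur complement remain.
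Martin and Allg\"ower \cite[Prop.~8]{martin} start from an inequality of the same type as $M\preceq0$ and obtain a bound on the model error by a Schur complement, the S-procedure and the dualization lemma.
Huang, Camlibel, Carloni and van Waarde \cite{huang} give a multiplier-free S-lemma for a linear inequality over a vector ellipsoid, which leads to a certificate different from $H$.

\medskip\noindent\textit{Contribution.}
We prove \cite[Th.~1]{luppi} from the definition of a semidefinite matrix, without invoking any of these results.
The idea is that the vectors on which $M$ and $H(x)$ are tested may depend on the true system, even though the design may not.
We build both vectors from the error $e\in\real^n$ between the true velocity and the velocity predicted from the data.
The first test bounds $|e|$, and the second shows that the barrier inequality tolerates an error of that size.
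The margin $\epsilon$ and the multiplier $\eta$ of \cite{luppi} need not be strictly positive.
Moreover, when $-H$ is a sum of squares (SOS), the same two computations give an SOS certificate for the true system.

The techniques are classical.
Testing a matrix inequality on a vector that contains the uncertain signal is the easy direction of the S-procedure and of its full-block version \cite{boyd,scherer}.
The integrating factor in Lemma~\ref{lem:inv} is Gr\"onwall's; for barrier functions, see \cite{kong} and the Darboux inequalities of \cite{platzer}.
The error bound \eqref{eq:bound} is essentially that of \cite{martin}.
What we add is the choice of the two vectors, which makes the intermediate constructions unnecessary.

\medskip\noindent\textit{Structure.}
Section~\ref{sec:prel} contains definitions and Section~\ref{sec:setting} the setting.
Section~\ref{sec:main} proves the theorem and derives the safety guarantee.
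Section~\ref{sec:example} gives an example that can be checked by hand.

\medskip\noindent\textit{Notation.}
The Euclidean norm is $|\cdot|$, and $(a,b,c)$ is the column vector that stacks $a$, $b$, $c$.
For symmetric $S$, $S\preceq0$ means $\xi^\top S\xi\le0$ for every $\xi$.
Matrix square roots are the symmetric positive semidefinite ones, and $\star$ marks blocks fixed by symmetry.
We write $h_x$ for the row vector $\partial h/\partial x$.

\section{Preliminaries}\label{sec:prel}

Let $\Pi$ be the set of real polynomials in $x\in\real^n$, and $\Pi_{m,1}$ the set of $m$-vectors of such polynomials.

\begin{definition}[Invariant set]
A set $\mathcal I\subseteq\real^n$ is \emph{invariant} for a polynomial differential equation if every solution starting in $\mathcal I$ stays in $\mathcal I$ for all $t\ge0$ at which it is defined.
\end{definition}

\begin{definition}[Sums of squares]
$\Sigma_r$ is the set of finite sums $\sum_kG_k^\top G_k$ in which each $G_k$ is an $r\times r$ polynomial matrix, and $\Sigma:=\Sigma_1$.
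\end{definition}

Sums of squares enter only in Theorem~\ref{th:safe} and in the example.
We will use that $\Sigma$ is closed under sums and products, and that $\xi^\top G\xi\in\Sigma$ whenever $G\in\Sigma_r$ and $\xi\in\Pi_{r,1}$.
Both facts are immediate from the definition.

\section{Data and model-based invariance}\label{sec:setting}

The plant is $\dot x=\mathsf AZ(x)+\mathsf BW(x)u$, with $x\in\real^n$ and $u\in\real^m$.
The vector $Z$ and the matrix $W$ are known and polynomial, while the constant matrices $\mathsf A$ and $\mathsf B$ are unknown.
Under a feedback $u=K(x)$ with $K\in\Pi_{m,1}$, the closed loop is
\begin{equation}\label{eq:cl}
\dot x=\zeta^\top\phi(x),\qquad
\zeta:=\bmat{\mathsf A&\mathsf B}^\top\in\real^{N\times n},\qquad
\phi(x):=\bmat{Z(x)\\W(x)K(x)}\in\real^N.
\end{equation}
An experiment supplies samples $x^j$, $u^j$, $\dot x^j$.
With $w^j:=(Z(x^j),W(x^j)u^j)$, they satisfy
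\begin{equation}\label{eq:data}
\dot x^j=\zeta^\top w^j+d^j,\qquad |d^j|^2\le\omega,\qquad j=0,\dots,T-1,
\end{equation}
where the disturbances $d^j$ are unknown and $\omega\ge0$ is known.

For $h,\ell\in\Pi$ and a constant $\epsilon\ge0$, define
\begin{equation}\label{eq:IL}
\mathcal I:=\{x\in\real^n: h(x)\le0\},\qquad
L:=\ell h+\epsilon+h_x\zeta^\top\phi .
\end{equation}
If $\zeta$ were known, it would be enough to check the sign of $L$.

\begin{lemma}\label{lem:inv}
If $L(x)\le0$ for all $x\in\real^n$, then $\mathcal I$ is invariant for \eqref{eq:cl}.
\end{lemma}

\begin{proof}
Along a solution with $x(0)\in\mathcal I$, let $\mu(t):=\exp\int_0^t\ell(x(s))\,ds>0$.
Then $\frac{d}{dt}(\mu h)=\mu\,(L-\epsilon)\le0$, so $\mu(t)h(x(t))\le h(x(0))\le0$.
\end{proof}

\section{Safe control from data}\label{sec:main}

We first recall the two matrices of \cite{luppi}.
Set
\[
c_j:=\dot x^j(\dot x^j)^\top-\omega I,\qquad
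b_j:=-w^j(\dot x^j)^\top,\qquad
a_j:=w^j(w^j)^\top .
\]
The first condition, on $\Ai=\Ai^\top\in\real^{N\times N}$, $\Bi\in\real^{N\times n}$ and scalars $\tau_j$, is
\begin{equation}\label{eq:M}
\Ai\succ0,\qquad \tau_0,\dots,\tau_{T-1}\ge0,\qquad
M:=\bmat{-I&\star&\star\\ \Bi&\Ai&\star\\ \Bi&0&-\Ai}
-\sum_{j=0}^{T-1}\tau_j\bmat{c_j&\star&\star\\ b_j&a_j&\star\\ 0&0&0}\preceq0 .
\end{equation}
In \cite{luppi}, $-\log\det\Ai$ is minimized subject to \eqref{eq:M}; for us any feasible point will do.
From such a point, define
\begin{equation}\label{eq:par}
\zb:=-\Ai^{-1}\Bi,\qquad \Pb:=\Ai^{-1/2},\qquad \Qb:=I .
\end{equation}
For $\eta\in\Pi$, the second matrix, of size $r:=1+N+n$, is
\begin{equation}\label{eq:H}
H:=\bmat{\ell h+\epsilon+h_x\zb^\top\phi&\star&\star\\
\eta\Pb\phi&-2\eta I&\star\\
\Qb^{1/2}h_x^\top&0&-2\eta I}.
\end{equation}
The next result is \cite[Th.~1]{luppi}, where $\epsilon>0$ and $\eta(x)>0$ are assumed in addition.

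\begin{theorem}[Invariance from data]\label{th:main}
Let the data satisfy \eqref{eq:data}, let \eqref{eq:M} hold, and let $\zb$, $\Pb$, $\Qb$ be as in \eqref{eq:par}.
If $\epsilon\ge0$, $\ell,\eta,h\in\Pi$ and $K\in\Pi_{m,1}$ are such that $H(x)\preceq0$ for all $x\in\real^n$, then $\mathcal I$ is invariant for \eqref{eq:cl}.
\end{theorem}

\begin{proof}
Fix $x$, omit it from the notation, and let $e:=(\zeta-\zb)^\top\phi$.

\smallskip\noindent\emph{Test $M$ on $\chi:=(e,\,y,\,p-y)$, where $y:=\zeta e$ and $p:=\Ai^{-1}\phi$.}
Multiplying out,
\[
\chi^\top M\chi=-|e|^2+2p^\top(\Bi e+\Ai y)-p^\top\Ai p
+\sum_j\tau_j\Big(\omega|e|^2-(e^\top\dot x^j-y^\top w^j)^2\Big).
\]
Here $p^\top(\Bi e+\Ai y)=\phi^\top(\zeta-\zb)e=|e|^2$ and $p^\top\Ai p=|\Pb\phi|^2$ by \eqref{eq:par}, while $e^\top\dot x^j-y^\top w^j=e^\top d^j$ by \eqref{eq:data}.
Hence
\begin{equation}\label{eq:testM}
\chi^\top M\chi=|e|^2-|\Pb\phi|^2+\sum_j\tau_j\big(\omega|e|^2-(e^\top d^j)^2\big).
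\end{equation}
The left side is nonpositive, and each term of the sum is nonnegative since $|d^j|^2\le\omega$. So
\begin{equation}\label{eq:bound}
|e|\le|\Pb\phi| .
\end{equation}

\noindent\emph{Test $H$ on $\xi:=(2,\,\Pb\phi,\,e)$.}
Since $\Qb=I$ and $\zb^\top\phi+e=\zeta^\top\phi$,
\begin{align}
\xi^\top H\xi
&=4(\ell h+\epsilon+h_x\zb^\top\phi)+4\eta|\Pb\phi|^2+4h_xe-2\eta|\Pb\phi|^2-2\eta|e|^2\notag\\
&=4L+2\eta\big(|\Pb\phi|^2-|e|^2\big).\label{eq:testH}
\end{align}
From $H\preceq0$ we get $\xi^\top H\xi\le0$, and also $\eta\ge0$ because $-2\eta$ is a diagonal entry of $H$.
Thus \eqref{eq:bound} and \eqref{eq:testH} give $L\le0$, and Lemma~\ref{lem:inv} applies.
\end{proof}

The proof uses nothing about $\zeta$ beyond \eqref{eq:data}, so the conclusion holds for every model consistent with the data.
The variant for an energy bound in \cite[Remark~3]{luppi} also follows from a single test.

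\begin{remark}\label{rem:energy}
In place of \eqref{eq:M} and \eqref{eq:par}, take any $\zb$, $\Pb\succ0$ and $\Qb\succeq0$ such that
\begin{equation}\label{eq:ell}
(\zeta-\zb)^\top\Pb^{-2}(\zeta-\zb)\preceq\Qb,
\end{equation}
and assume that $\eta(x)>0$ and $H(x)\preceq0$ for all $x$.
With $v:=\Pb^{-1}(\zeta-\zb)h_x^\top$, the quadratic form of $H$ at $(2\eta,\,v,\,\Qb^{1/2}h_x^\top)$ equals
\[
4\eta^2L+2\eta\big(h_x\Qb h_x^\top-|v|^2\big).
\]
The second term is nonnegative by \eqref{eq:ell}, so $L\le0$ and $\mathcal I$ is invariant.

Now replace the bounds $|d^j|^2\le\omega$ by the energy bound $\sum_jd^j(d^j)^\top\preceq T\omega I$.
Let $A_{\mathrm e}$, $B_{\mathrm e}$, $C_{\mathrm e}$ be the sums of the $a_j$, $b_j$, $c_j$, and assume $A_{\mathrm e}\succ0$.
For $\zb=-A_{\mathrm e}^{-1}B_{\mathrm e}$, $\Pb=A_{\mathrm e}^{-1/2}$ and $\Qb=B_{\mathrm e}^\top A_{\mathrm e}^{-1}B_{\mathrm e}-C_{\mathrm e}$, we have
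\[
\Qb-(\zeta-\zb)^\top A_{\mathrm e}(\zeta-\zb)
=-\big(C_{\mathrm e}+\zeta^\top B_{\mathrm e}+B_{\mathrm e}^\top\zeta+\zeta^\top A_{\mathrm e}\zeta\big)
=T\omega I-\sum_jd^j(d^j)^\top\succeq0 .
\]
This gives both \eqref{eq:ell} and $\Qb\succeq0$, so the argument above applies.
\end{remark}

To pass from invariance to safety, take $\sigma_1,\dots,\sigma_q,\lambda\in\Pi$ and $\theta\ge0$, and let
\[
\mathcal S:=\{x:\sigma_k(x)\le0,\ k=1,\dots,q\},\qquad
\mathcal L_\theta:=\{x:\lambda(x)\le\theta\}.
\]
The set $\mathcal S$ encodes the state constraints, and $\theta$ measures the size of $\mathcal I$ from the inside.
The first conclusion below contains \cite[Th.~2]{luppi}; the second is a by-product of our proof.

\begin{theorem}[Safety from data]\label{th:safe}
Assume \eqref{eq:data}, \eqref{eq:M} and \eqref{eq:par}.
Let $\epsilon\ge0$, $\ell,\eta,h\in\Pi$, $K\in\Pi_{m,1}$ and $\varsigma,s_1,\dots,s_q\in\Sigma$ satisfy
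\[
-H\in\Sigma_r,\qquad \varsigma(\lambda-\theta)-h\in\Sigma,\qquad s_kh-\sigma_k\in\Sigma\quad(k=1,\dots,q).
\]
Then $\mathcal I$ is invariant for \eqref{eq:cl} and $\mathcal L_\theta\subseteq\mathcal I\subseteq\mathcal S$.
Moreover, $-L\in\Sigma$.
\end{theorem}

\begin{proof}
Since $-H\in\Sigma_r$ implies $H(x)\preceq0$ for all $x$, Theorem~\ref{th:main} gives invariance.
On $\mathcal L_\theta$ we have $h\le\varsigma(\lambda-\theta)\le0$, and on $\mathcal I$ we have $\sigma_k\le s_kh\le0$.
This proves the inclusions.

Combining \eqref{eq:testM} and \eqref{eq:testH} yields the identity
\begin{equation}\label{eq:id}
-4L=\xi^\top(-H)\xi+2\eta\Big(\chi^\top(-M)\chi+\sum_j\tau_j\,e^\top\big(\omega I-d^j(d^j)^\top\big)e\Big).
\end{equation}
The vectors $e$, $\chi$, $\xi$ are polynomial in $x$.
The matrices $-M$ and $\omega I-d^j(d^j)^\top$ are constant and positive semidefinite, hence sums of squares.
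Finally, $2\eta\in\Sigma$ because it is a diagonal entry of $-H$.
So the right side of \eqref{eq:id} belongs to $\Sigma$.
\end{proof}

The condition $-L\in\Sigma$ is the invariance constraint of the model-based program that serves as a baseline in \cite[\S5]{luppi}.
Every feasible point of the data-based program is therefore feasible for the model-based one, with the same $\ell$, $h$, $K$, $\varsigma$, $s_k$ and $\theta$.

\section{Example: a scalar cubic system}\label{sec:example}

Let $\dot x=\mathsf Ax^3+\mathsf Bu$ and $\omega=1/8$, with two samples $w^0=(1,0)$, $w^1=(0,1)$ and $\dot x^0=\dot x^1=1$.
Choose $\tau_0=\tau_1=4$, $\Ai=4I$ and $\Bi=(-4,-4)$.
The quadratic form of $M$ at $(\chi_1,\dots,\chi_5)$ is $-4(\chi_1+\chi_4)^2-4(\chi_1+\chi_5)^2$.
So \eqref{eq:M} holds, with $\zb=(1,1)$ and $\Pb=I/2$.

Take $h=x^2-1$, $K=-3x$, $\eta=1$, $\epsilon=3/4$ and $\ell=-(x^4+17x^2-6)/8$.
Then
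\[
-H=\tfrac12G^\top G,\qquad
G:=\bmat{x^3/2&-2&0&0\\ -3x/2&0&-2&0\\ 2x&0&0&-2}.
\]
By Theorem~\ref{th:main}, $[-1,1]$ is invariant whenever $|\mathsf A-1|\le1/\sqrt8$ and $|\mathsf B-1|\le1/\sqrt8$.
The velocity error is $e=(\mathsf A-1)x^3-3(\mathsf B-1)x$, and \eqref{eq:testH} reads
\[
-4L=2(2x-e)^2+2\Big(\tfrac14(x^6+9x^2)-e^2\Big).
\]
The last bracket is nonnegative by \eqref{eq:bound}.

\section{Conclusions}

The invariance theorem of \cite{luppi} follows from two evaluations of a quadratic form and one integrating factor.
The inequality built from the data bounds the velocity error, and the design inequality absorbs that error.
Together they form the polynomial identity \eqref{eq:id}, which converts a data-based SOS certificate into a model-based one.
As in \cite{luppi}, the conditions are only sufficient, and the invariance they guarantee is for the closed loop without disturbance.

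\begin{thebibliography}{99}

\bibitem{tradeoffs}
A.~Bisoffi, C.~De~Persis, and P.~Tesi.
Trade-offs in learning controllers from noisy data.
\emph{Systems \& Control Letters}, 154:104985, 2021.

\bibitem{petersen}
A.~Bisoffi, C.~De~Persis, and P.~Tesi.
Data-driven control via Petersen's lemma.
\emph{Automatica}, 145:110537, 2022.

\bibitem{blanchini}
F.~Blanchini.
Set invariance in control.
\emph{Automatica}, 35(11):1747--1767, 1999.

\bibitem{boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan.
\emph{Linear Matrix Inequalities in System and Control Theory}.
SIAM, 1994.

\bibitem{huang}
H.~Huang, M.~K. Camlibel, R.~Carloni, and H.~J. van Waarde.
Data-driven stabilization of polynomial systems using density functions.
arXiv:2503.07092, 2025.

\bibitem{kong}
H.~Kong, F.~He, X.~Song, W.~N.~N. Hung, and M.~Gu.
Exponential-condition-based barrier certificate generation for safety verification of hybrid systems.
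In \emph{Computer Aided Verification}, 2013.

\bibitem{luppi}
A.~Luppi, A.~Bisoffi, C.~De~Persis, and P.~Tesi.
Data-driven design of safe control for polynomial systems.
arXiv:2112.12664, December 2021.

\bibitem{luppiEJC}
A.~Luppi, A.~Bisoffi, C.~De~Persis, and P.~Tesi.
Data-driven design of safe control for polynomial systems.
\emph{European Journal of Control}, 75:100914, 2024.

\bibitem{martin}
T.~Martin and F.~Allg\"ower.
Data-driven inference on optimal input-output properties of polynomial systems with focus on nonlinearity measures.
arXiv:2103.10306, 2021.

\bibitem{platzer}
A.~Platzer and Y.~K. Tan.
Differential equation invariance axiomatization.
\emph{Journal of the ACM}, 67(1), 2020.

\bibitem{prajna}
S.~Prajna and A.~Jadbabaie.
Safety verification of hybrid systems using barrier certificates.
In \emph{Hybrid Systems: Computation and Control}, 2004.

\bibitem{scherer}
C.~W. Scherer.
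LPV control and full block multipliers.
\emph{Automatica}, 37(3):361--375, 2001.

\end{thebibliography}

\end{document}
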